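# Better Rankers, Worse Towers? What Two-Tower Models Learn on Long Lists When Documents Compete for Clicks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-tower click models can get worse when the ranker that collected their training data gets better. Misspecification is known to allow this, but the direction and size of the error are not understood. We determine what a two-tower model learns when documents compete for clicks, as in cascade and choice models. We assume i.i.d. candidates, a tie-free logging score that uses only features the model sees, an unrestricted relevance tower, and unlimited data.

On lists of length $K$ in which each document has a smooth influence of order $1/K$ on the others, the relevance tower is within $O(K^{-1/2})$ of the true relevance plus an explicit function of the logging score. For cascade users, the covariance between this limit and attractiveness falls by exactly a weighted integral of the logger's squared gain over a random ranking. It is never negative if a list holds at most one attractive document on average. Above that threshold, a perfect logger can make it negative. Random swaps over $o(\sqrt K)$ ranks leave the limit unchanged, whereas shuffling blocks much longer than $\sqrt K$ removes the error.

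Finally, suppose that click probabilities factor into attractiveness and any positive function of the other documents. Then, for every $K$, a multiplicative two-tower model recovers relevance without randomization once its bias tower receives the logging scores of the two adjacent documents.

## 1 Introduction

Unbiased learning to rank tries to learn relevance from clicks that also depend on where a document was shown. A common industrial tool is the two-tower model, which adds a position term to a relevance term during training and keeps only the latter for serving [14, 21, 23].

Zhang et al. [22] reported that these models deteriorate as the logging policy improves. Hager, Zoeter and de Rijke [15] separated two possible causes. They showed that overlapping features across ranks can identify the model without swaps, and that the logging policy is harmless when the model is identified and correctly specified. For misspecified models, they showed that the policy can add bias. They left open how logging policies interact with users who do not follow the two-tower model.

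A small example shows what is at stake. A cascade user reads from the top, clicks each document with probability equal to its attractiveness $R$, and leaves after the first click [7]. Let $R$ be uniform on $[0,1]$ and let the logger sort perfectly. The documents above one of attractiveness $R$ are then uniform on $[R,1]$, so its click rate at rank $k$ is
$$R\left(\frac{1-R}{2}\right)^{k-1}.$$
At rank five, a document with $R=0.2$ is clicked more than five times as often as one with $R=0.6$. A good document falls to rank five only when four better ones precede it, and those take the click. No feature is hidden, and the features overlap fully across ranks. Yet comparisons within a rank, which are how a two-tower model learns, point the wrong way.

We develop this observation into an exact theory, guided by three questions:

- **(RQ1)** What does a two-tower model learn when documents compete for clicks?
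- **(RQ2)** How does its error depend on the quality of the logging policy?
- **(RQ3)** Which changes to logging or training remove the error?

All results assume i.i.d. candidates, tie-free scores of visible features, an unrestricted relevance tower and unlimited data. Our contributions are:

- **A limit formula** for the relevance tower on long lists, for a class of users that includes cascade, dependent-click and multinomial logit models (Theorem 5).
- **A law linking logger quality to error.** When competition depends only on whether a rival is above or below, the covariance lost in the limit is a weighted integral of the logger's squared gain (Theorem 7).
- **A sharp failure threshold** for cascade users in this limit, and a condition under which retraining has no tie-free fixed point (Theorems 8 and 9).
- **Two remedies.** We show that $\sqrt K$ ranks is the critical scale for local randomization (Theorems 5 and 10). For multiplicative users and models, two extra bias features suffice at every $K$ (Theorem 11).

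## 2 Related Work

*Two-tower models and user behavior.* Guo et al. [14] multiply the two towers, while Zhao et al. [23] add them on the logit scale. Yan et al. [21] question the additive form, and Zhuang et al. [24] let the bias tower attend to surrounding items. Vardasbi et al. [20] and Niu et al. [18] study click model mismatch for propensity-based learners in simulation. We know of no earlier formula for the relevance that a two-tower model learns from competing documents.

*Logging policy confounding.* Zhang et al. [22] attribute the effect of strong loggers to a correlation between position and relevance. Luo et al. [17] find that such loggers lead to overestimated position bias. Deffayet et al. [9] study click models under policy shift, and Islam et al. [16] propose a control function correction. The closest work is Hager et al. [15]. Their lemma on misspecified models uses first-order conditions to show that bias can arise, without determining its sign or size. The mechanism we analyze is a form of Berkson's selection effect [2], since rank depends on both a document and its rivals.

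*Identifiability.* Chen et al. [6] characterize identifiability by the connectivity of a graph on bias factors. Hager et al. [15] extend the argument to overlapping features, and Fris and Hager [12] study diagnostics. Every pair of ranks overlaps in our setting, so the errors below occur in identified models.

## 3 Two-Tower Models and Competing Documents

### 3.1 Candidates and logging policies

A query has $K\ge2$ candidates with i.i.d. features drawn from a distribution $P$, and all are displayed. The logger sorts them by decreasing score $s(x)$, where $s(X)$ has no atoms. Write
$$u(x)=P(s(X)>s(x)),\qquad n=K-1,\qquad v_k=\frac{k-1}{n}.$$
The quantile $U=u(X)$ is uniform on $[0,1]$, with small values at the top of the list. Given $X$, a candidate's sorted rank $J$ satisfies $J-1\sim\mathrm{Bin}(n,U)$. We use a standard property of order statistics [8]:

> **(O)** Given $X=x$ and $J=j$, the $j-1$ candidates above are an i.i.d. sample from $P(\cdot\mid U<u(x))$. Independently, the $K-j$ candidates below are an i.i.d. sample from $P(\cdot\mid U>u(x))$.

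The logger may add *$d$-local randomization*. It draws a permutation $\tau$, independent of the candidates, with $|\tau(j)-j|\le d$ for all $j$. It then displays sorted rank $j$ at rank $k=\tau(j)$. Let $\pi_{jk}=P(\tau(j)=k)$. Deterministic logging is the case $d=0$.

### 3.2 The model

A two-tower model predicts $\sigma(\theta_k+r(x))$, where $r$ is any measurable function and $\sigma=\Psi'$. We cover two versions:

- the additive model with cross-entropy loss, $\Psi(\eta)=\log(1+e^\eta)$;
- the multiplicative model with Poisson loss, $\Psi(\eta)=e^\eta$.

For a random candidate with displayed rank $k$ and click $C$, the population loss is
$$\mathcal L(r,\theta)=\mathbb E\big[\omega_{Jk}\,(\Psi(\eta)-C\eta)\big],\qquad \eta=\theta_k+r(X).\tag{1}$$

The sample weights $\omega_{jk}\ge0$ equal one unless we say otherwise. The choice $\omega_{jk}=1/\pi_{jk}$ is the correction proposed in [15]. We assume that the totals $W_j=\sum_k\pi_{jk}\omega_{jk}$ are positive, rescale so that $\min_jW_j=1$, and put $\Gamma=\max_jW_j$.

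Define $\mathbb E_0[Y]=\mathbb E[\omega_{Jk}Y/W_J]$. Under $\mathbb E_0$, the pair $(X,J)$ keeps its law, and $k$ is independent of $X$ given $J$. A constant can move between the towers, so we compare relevance towers by
$$\operatorname{dist}(r,r')=\inf_{c\in\mathbb R}\mathbb E\,|r(X)-r'(X)-c|.$$

### 3.3 Users

**Assumption A (Competing documents).** Clicks depend only on the displayed list $y_1,\dots,y_K$, and
$$P(C_k=1\mid y)=\sigma\big(\nu+\gamma(y_k)+F(v_k,Z_k)+\xi_k\big),\qquad Z_k=\frac1n\sum_{i\ne k}w(v_k,v_i)\,a(y_i),$$
where:

- the relevance $\gamma$ and the competitive strength $a\ge0$ are bounded and measurable;
- $w(v,t)$ equals $w_\uparrow(v,t)$ for $t<v$ and $w_\downarrow(v,t)$ for $t>v$, with nonnegative $w_\uparrow,w_\downarrow\in C^2([0,1]^2)$;
- $F\in C^2([0,1]\times[0,\infty))$;
- $\nu\le0$ is an intercept, and $\xi_k$ is any function of the list with $|\xi_k|\le L/K$.

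Only $\nu$ and $\xi$ may depend on $K$. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $F$, $w$, $L$ and the bounds on $\gamma$ and $a$.

The case $w=0$, $\xi=0$ is a correctly specified two-tower model. For the following users, take $\nu=-\log n$ and $\gamma=\log a$, with $a$ bounded away from zero and attractiveness $R=a/n\le1/2$. They satisfy the assumption for both choices of $\sigma$, because $\log(1-R)=-R+O(K^{-2})$ and logit and log differ by $O(1/K)$.

| User | Click probability at rank $k$ | $w_\uparrow,\ w_\downarrow$ | $F(v,z)$ |
|---|---|---|---|
| Cascade [7] | $R_k\prod_{i<k}(1-R_i)$ | $1,\ 0$ | $-z$ |
| Dependent click [13] | $R_k\prod_{i<k}(1-\ell(v_i)R_i)$ | $\ell(t),\ 0$ | $-z$ |
| Multinomial logit | $\ell(v_k)R_k\big/\big(1+\sum_i\ell(v_i)R_i\big)$ | $\ell(t),\ \ell(t)$ | $\log \ell(v)-\log(1+z)$ |

Here $\ell:[0,1]\to(0,1]$ is $C^2$. For cascade users, $m=\mathbb E\,a(X)$ is the limiting expected number of attractive documents per list.

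The logger enters our results through its *profile*
$$\lambda(u)=\mathbb E[a(X)\mid U=u],$$
which need not be smooth or monotone. We call $(\hat r,\hat\theta)$ *fitted* if its loss is within $e^\nu/K^2$ of the infimum of (1). Every minimizer is fitted.

## 4 RQ1: What Two-Tower Models Learn

We first show that the problem is present on short lists. We then derive the limit for long lists.

### 4.1 Random logs succeed where perfect logs fail

**Proposition 1 (Any list length).** *Fix $K\ge2$ and cascade users with attractiveness $R(x)\in[R_{\min},R_{\max}]\subset(0,1)$.*

*(a) On uniformly shuffled lists, the relevance tower of every minimizer of (1) is almost surely a strictly increasing function of $R$.*

*(b) Suppose that $R(X)$ has support $[R_{\min},R_{\max}]$ and a nonincreasing density there, with $(K+1)R_{\min}\ge2$. On lists sorted by $R$, every minimizer misorders a positive fraction of document pairs.*

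*Proof.* Minimizers exist in both cases. After minimizing over $r$ pointwise and fixing $\theta_1=0$, the loss is finite and convex in $\theta$. It is coercive because almost every $x$ can appear at every rank, with click rates bounded away from zero and one.

(a) The first-order condition for $r(x)$ is
$$\sum_k\sigma(\theta_k+r(x))=R(x)\sum_k(1-\mathbb ER)^{k-1}.$$
The left side is strictly increasing in $r(x)$.

(b) Let $R(u)$ be the attractiveness at quantile $u$, and let $\bar R(u)$ be its average over $[0,u]$. By (O), the click rate is $p(u,k)=R(u)(1-\bar R(u))^{k-1}$.

The function $R(u)$ is continuous, strictly decreasing and convex. Averaging its tangent at $u$ over $[0,u]$ gives
$$\bar R(u)-R(u)\ge \tfrac u2\,|R'(u)|.\tag{2}$$
Since $\bar R'=-(\bar R-R)/u$ and $\bar R>R$, almost everywhere
$$\partial_u\log p(u,K)>|R'|\left(\frac{K-1}{2(1-R)}-\frac1R\right)\ge0.$$
So $p(\cdot,K)$ is strictly increasing.

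Put $B_k(u)=P(J=k\mid U=u)$. The optimal $r(u)$ is the unique root of $\sum_kB_k(u)[\sigma(\theta_k+r)-p(u,k)]=0$, and it is continuous on $[0,1]$. At $u=1$ this equation reads $\sigma(\theta_K+r(1))=p(1,K)$. If $r(u)\ge r(1)$ for all $u$, then
$$\int_0^1B_K(u)\,[\sigma(\theta_K+r(u))-p(u,K)]\,du>0,$$
which contradicts the first-order condition for $\theta_K$. Hence $r(u_0)<r(1)$ for some $u_0<1$, and continuity finishes the proof. ∎

### 4.2 A wrong model that fits

Define the tent function
$$T_u(t)=\frac tu\quad(t\le u),\qquad T_u(t)=\frac{1-t}{1-u}\quad(t\ge u).$$
If the document at a given rank is moved slightly away from quantile $u$, then by (O) a rival at quantile $t$ moves by the fraction $T_u(t)$ of that amount. Conditioning on rank therefore ties each document to the whole list.

Let $\zeta(u)=\int_0^1w(u,t)\lambda(t)\,dt$. Define $g$, up to a constant, as the Lipschitz function with
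$$g'(u)=\partial_zF(u,\zeta(u))\int_0^1\partial_t\big[w(u,t)T_u(t)\big]\,\big(\lambda(u)-\lambda(t)\big)\,dt,\tag{3}$$
where $\partial_t$ is taken separately on each side of $u$. We write $\mathrm{kl}(v\|u)$ for the Kullback–Leibler divergence between Bernoulli laws.

**Lemma 2 (Near additivity).** *Under Assumption A, let $\eta^\circ(x,j,k)=\sigma^{-1}\big(P(C=1\mid X=x,J=j,\tau(j)=k)\big)$. There are a function $b$ and a version of $g$, with values and Lipschitz constants $O(1)$, such that almost surely*
$$\big|\eta^\circ(x,j,k)-\nu-\gamma(x)-g(u(x))-b(v_k)\big|\lesssim\frac{1+d}K+\mathrm{kl}(v_j\|u(x)).$$

*Proof.* Condition on $(x,j,k)$, and write $u=u(x)$ and $v=v_j$.

*Step 1: the competition concentrates.* Let $Z^\circ$ be the value of $Z$ that the document would face in the sorted list. The permutation changes each relative position by at most $d/n$. Only rivals within $2d$ ranks of $j$ can change sides. Hence $|Z_k-Z^\circ|\lesssim d/K$.

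By (O), a rival above has quantile $uS$ with $S$ uniform. Given its features, its relative position in the sorted list is $\mathrm{Bin}(j-2,S)/n$. This has mean $vS+O(1/K)$ and variance $O(1/K)$. Expanding $w_\uparrow$ to second order, and treating the rivals below in the same way, gives $\mathbb EZ^\circ=z(u,v)+O(1/K)$, where
$$z(u,v)=v\!\int_0^1\! w_\uparrow(v,vs)\lambda(us)\,ds+(1-v)\!\int_0^1\! w_\downarrow\big(v,1-(1-v)s\big)\lambda\big(1-(1-u)s\big)\,ds.$$

Resampling one rival on its side changes its own term in $Z^\circ$ by $O(1/K)$. Every other rival moves by at most one rank, which changes that rival's term by $O(K^{-2})$. By the Efron–Stein inequality [3], a function of $N$ independent inputs that changes by at most $\Delta$ with each input has variance at most $N\Delta^2/2$. Thus $\operatorname{Var}Z^\circ\lesssim1/K$.

For bounded $t$, both links satisfy
$$e^\nu\lesssim\sigma'(\nu+t)\lesssim e^\nu,\qquad|\sigma''(\nu+t)|\lesssim e^\nu.\tag{4}$$
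Expand the click probability to second order in $Z^\circ$, take expectations, and invert $\sigma$ using (4). With $\Phi(u,v)=F(v,z(u,v))$, we obtain
$$\eta^\circ=\nu+\gamma(x)+\Phi(u,v)+O\big((1+d)/K\big).\tag{5}$$

*Step 2: $\Phi$ separates near the diagonal.* Set
$$\psi(u)=\partial_v\Phi(u,v)\big|_{v=u},\qquad b(v)=\int_0^v\psi(t)\,dt,\qquad g(u)=\Phi(u,u)-b(u).$$
The function $\Phi$ and its first two derivatives in $v$ are uniformly bounded.

Both $z(u,u)$ and $\partial_vz(u,u)$ are sums of a term $u^{-1}\int_0^uM(u,t/u)\lambda(t)\,dt$, with $M\in C^1([0,1]^2)$, and a mirror-image term. The first kind of term is locally Lipschitz with derivative $O(1/u)$, and the second with derivative $O(1/(1-u))$. Therefore $|\psi(t)-\psi(u)|\lesssim|\operatorname{logit}t-\operatorname{logit}u|$. Now
$$\Phi(u,v)-g(u)-b(v)=\big[\Phi(u,v)-\Phi(u,u)-\psi(u)(v-u)\big]-\int_u^v(\psi(t)-\psi(u))\,dt.$$
The bracket is $O((v-u)^2)$, and $2(v-u)^2\le\mathrm{kl}(v\|u)$ by Pinsker's inequality. The integral is also $O(\mathrm{kl}(v\|u))$, because $\int_u^v(\operatorname{logit}t-\operatorname{logit}u)\,dt=\mathrm{kl}(v\|u)$. Together with (5) and $|b(v_k)-b(v_j)|\lesssim d/K$, this proves the bound.

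*Step 3: this $g$ satisfies (3).* We have $z(u,u)=\zeta(u)$, which is Lipschitz. Hence $g$ is Lipschitz and $g'=\partial_zF\cdot(\zeta'(u)-\partial_vz(u,u))$ almost everywhere. Direct differentiation gives
$$\zeta'(u)=(w_\uparrow-w_\downarrow)(u,u)\,\lambda(u)+\int_0^1\partial_uw(u,t)\,\lambda(t)\,dt,$$
$$\partial_vz(u,u)=\int_0^1\partial_t[w(u,t)T_u(t)]\,\lambda(t)\,dt+\int_0^1\partial_uw(u,t)\,\lambda(t)\,dt.$$
Subtract, and use $\int_0^1\partial_t[wT_u]\,dt=(w_\uparrow-w_\downarrow)(u,u)$. ∎

### 4.3 From a close fit to close towers

Lemma 2 supplies one model that fits well. We must still show that every fitted model resembles it. Let $\phi(t)=\min(t^2,|t|)$, so that
$$\phi(s+t)\le4\phi(s)+4\phi(t),\qquad \mathbb E|Y|\le\sqrt{\mathbb E\phi(Y)}+\mathbb E\phi(Y).\tag{6}$$

**Lemma 3 (Fitted predictions).** *Let $\sigma(\eta^\circ)$ be the click probability given any information that includes $(X,J,k)$, and let $\eta^*=\theta^*_k+r^*(X)$. Suppose that $\eta^\circ-\nu$ and $\eta^*-\nu$ are $O(1)$. Then every fitted model $\hat\eta=\hat\theta_k+\hat r(X)$ satisfies*
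$$\mathbb E_0\phi(\hat\eta-\eta^\circ)+\mathbb E_0\phi(\hat\eta-\eta^*)\lesssim\Gamma\,\mathbb E_0(\eta^*-\eta^\circ)^2+K^{-2}.$$

*Proof.* Up to a constant, the loss is $\mathbb E_0[W_J\,D(\eta)]$, where
$$D(\eta)=\Psi(\eta)-\Psi(\eta^\circ)-\sigma(\eta^\circ)(\eta-\eta^\circ).$$
By (4), $D(\eta^*)\lesssim e^\nu(\eta^*-\eta^\circ)^2$. Also by (4), $D(\eta)\gtrsim e^\nu\phi(\eta-\eta^\circ)$ when $|\eta-\eta^\circ|\le1$, and convexity extends this to all $\eta$. Comparing the losses of $\hat\eta$ and $\eta^*$, with $1\le W_J\le\Gamma$, bounds the first term. The second follows from (6). ∎

Call $\Pi$ an *overlap constant* if $\operatorname{Var}f(X)\le\Pi\,\mathbb E_0(f(X)-h(k))^2$ for all bounded $f$ and $h$. Part (a) below rests on the known spectrum of the beta-binomial operator [10, 11]. Part (b) is a standard truncation argument.

**Lemma 4 (Quantitative overlap).**

*(a) The number $(K+1)/2$ is always an overlap constant.*

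*(b) If $\Pi$ is an overlap constant, then $\inf_c\mathbb E\phi(f(X)-c)\le4\Pi\,\mathbb E_0\phi(f(X)-h(k))$ for all measurable $f$ and $h$.*

*Proof.* (a) On $L^2[0,1]$, the operator $f\mapsto\mathbb E\big[\mathbb E[f(U)\mid J]\,\big|\,U\big]$ is self-adjoint, and its range consists of polynomials of degree at most $n$. For $i\le n$, it sends $u^i$ to a polynomial of degree $i$ with leading coefficient
$$\frac{n(n-1)\cdots(n-i+1)}{(n+2)(n+3)\cdots(n+i+1)}.$$
Its norm on functions with mean zero is therefore $n/(n+2)$.

The rank $J$ depends on $X$ only through $U$, so $\operatorname{Var}\mathbb E[f(X)\mid J]\le\frac n{n+2}\operatorname{Var}f(X)$. Since $k$ is independent of $X$ given $J$,
$$\mathbb E_0(f(X)-h(k))^2\ge\mathbb E\operatorname{Var}(f(X)\mid J)\ge\frac2{K+1}\operatorname{Var}f(X).$$

(b) Subtract a median of $f(X)$ from both functions. For each integer $i\ge0$ and each sign, let $f_i^\pm$ and $h_i^\pm$ be $\pm f-i$ and $\pm h-i$, clipped to $[0,1]$. Each $f_i^\pm$ vanishes with probability at least $1/2$, so
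$$\mathbb E(f_i^\pm)^2\le2\operatorname{Var}f_i^\pm\le2\Pi\,\mathbb E_0(f_i^\pm-h_i^\pm)^2.$$
The numbers $|f_i^\pm-h_i^\pm|$ lie in $[0,1]$ and sum to $|f-h|$. Their squares therefore sum to at most $\phi(f-h)$. The squares $(f_i^\pm)^2$ sum to at least $\phi(f)/2$. Summing over $i$ and both signs proves the claim. ∎

### 4.4 The limit of the relevance tower

**Theorem 5 (What the relevance tower learns).** *Under Assumption A, consider any tie-free logging score, any $d$-local randomization and any sample weights with $\Gamma(1+d)^2\le K$. With $g$ as in (3), let*
$$r_\infty(x)=\gamma(x)+g(u(x)).$$
*Then every fitted model satisfies*
$$\operatorname{dist}(\hat r,r_\infty)\lesssim(1+d)\sqrt{\Gamma/K}.$$
*On deterministic unweighted logs, it also satisfies*
$$\mathbb E\,\big|\hat\theta_k+\hat r(X)-\sigma^{-1}\big(P(C=1\mid X,k)\big)\big|\lesssim1/K.$$

*Proof.* Chernoff's bound for the binomial [3] gives $P(\mathrm{kl}(v_J\|U)\ge t\mid U)\le2e^{-nt}$. Hence $\mathbb E\,\mathrm{kl}(v_J\|U)^2\le4/n^2$.

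Take $r^*=r_\infty$ and $\theta_k^*=\nu+b(v_k)$. Lemma 2 yields $\mathbb E_0(\eta^*-\eta^\circ)^2\lesssim(1+d)^2/K^2$. By Lemma 3,
$$\mathbb E_0\phi(\hat\eta-\eta^\circ)+\mathbb E_0\phi(\hat\eta-\eta^*)\lesssim\Gamma(1+d)^2/K^2.$$
The first term and (6) give the second claim.

For the first claim, apply Lemma 4 to $f=\hat r-r_\infty$ and $h=\theta^*-\hat\theta$. This gives $\inf_c\mathbb E\phi(f-c)\lesssim\Gamma(1+d)^2/K$, and (6) completes the proof. ∎

*Thus, on long deterministic lists, the model matches the click rate of each feature and rank ever more closely on average, while its relevance tower keeps the error $g$.*

## 5 RQ2: Influence of Logging Policy Quality

### 5.1 The error opposes the logger

**Corollary 6 (Direction).** *Suppose that competition reduces clicks, $\partial_zF\le0$, and that the profile $\lambda$ is nonincreasing. Then $g$ is nondecreasing.*

*Proof.* Let $u$ be a continuity point of $\lambda$. Integrating by parts on each side of $u$ turns the integral in (3) into $\int w(u,t)T_u(t)\,d\lambda(t)\le0$. ∎

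The tower therefore penalizes the documents that such a logger favors. The matching position term $b(v)=F(v,\zeta(v))-g(v)$ falls at least as fast as the actual examination term $F(v,\zeta(v))$. This agrees in direction with the overestimation reported in [17].

### 5.2 The error grows with the logger's gain

We measure the quality of a logger by its *gain curve*
$$H(u)=\int_0^u(\lambda(t)-m)\,dt,\qquad m=\mathbb E\,a(X).$$
For cascade users, $H(u)$ is the limiting expected number of attractive documents in the top $uK$ ranks, minus that of a random ranking. A logger is *ideal* if $a(X)$ is a nonincreasing function of $U$. Ideal loggers maximize $H(u)$ at every cutoff.

**Theorem 7 (Squared-gain law).** *Let $F(v,z)=F_0(v)-z$, and let $w_\uparrow$ and $w_\downarrow$ be constants. For every tie-free logging score,*
$$\operatorname{Cov}\big(r_\infty(X),a(X)\big)=\operatorname{Cov}\big(\gamma(X),a(X)\big)-\int_0^1H(u)^2\left(\frac{w_\uparrow}u+\frac{w_\downarrow}{1-u}\right)du.\tag{7}$$

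*Proof.* The averages of $\lambda$ over $[0,u]$ and $[u,1]$ are $m+H/u$ and $m-H/(1-u)$. Since $\lambda=m+H'$, formula (3) becomes
$$g'=w_\uparrow\left(\frac Hu-H'\right)+w_\downarrow\left(\frac H{1-u}+H'\right).$$
Because $H(0)=H(1)=0$, we have $\operatorname{Cov}(g(U),a(X))=\int gH'=-\int g'H$ and $\int HH'=0$. Substituting gives (7). ∎

As $a$ is bounded, Theorem 5 transfers (7) to fitted models on deterministic logs, with error $O(K^{-1/2})$. When $w_\uparrow=w_\downarrow$, the integral has the form of the Anderson–Darling distance [1].

Suppose that $w_\uparrow+w_\downarrow>0$. The loss then vanishes only if the logger matches a random ranking at every cutoff. A logger worse than random also causes a loss. If two loggers satisfy $0\le H_1\le H_2$ with $H_1\ne H_2$, the second yields a strictly smaller covariance.

*Thus, by this measure, every improvement to a logger that is nowhere worse than random harms the two-tower model, and among such loggers the ideal one harms it most.*

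### 5.3 When the learned ranking turns around

For cascade users, $\gamma=\log a$ and
$$g'(u)=\bar\lambda(u)-\lambda(u),\qquad\bar\lambda(u)=\frac1u\int_0^u\lambda(t)\,dt.\tag{8}$$

**Theorem 8 (Thresholds for cascade users).** *Let $a(X)$ be nonconstant, bounded, and bounded away from zero.*

*(a) If $m\le1$, then $\operatorname{Cov}(r_\infty,a)>0$ for every tie-free logger.*

*(b) For every $m>1$, there is an instance with mean $m$ and an ideal logger for which $\operatorname{Cov}(r_\infty,a)<0$.*

*(c) Let the logger be ideal, and let $a(X)$ have a nonincreasing density on its support $[a_{\min},a_{\max}]$. Then $r_\infty$ exactly reverses the true order on every interval of quantiles where $u\lambda(u)>2$. If $a_{\min}>2$, it reverses at least a fraction $(1-2/a_{\min})^2$ of all pairs.*

*Proof.* (a) Let $f=\lambda/m$, which is a probability density on $[0,1]$, and let $G=H/m$. The function $(t-1)\log t$ is convex, so Jensen's inequality and (7) give
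$$\operatorname{Cov}(r_\infty,a)\ge m\int_0^1(f-1)\log f\,du-m^2\int_0^1\frac{G^2}u\,du,\tag{9}$$
with equality for ideal loggers. If $G\equiv0$, the covariance is $\operatorname{Cov}(\log a,a)>0$.

Otherwise let $\delta=\frac12\int|f-1|\in(0,1)$. Then $|G|\le\delta$, and $0<|G|<\delta$ on some interval. So it suffices to prove
$$\delta\int_0^1\frac{|G|}u\,du\le\int_0^1 f\log f\,du-\int_0^1\log f\,du.\tag{10}$$

Put $S(t)=\int_t^1u^{-1}\operatorname{sign}G(u)\,du$. By Fubini's theorem, the left side of (10) is $\delta\int(f-1)S$. The Gibbs inequality $\int fq\le\int f\log f+\log\int e^q$, applied to $q=\delta(S-\int S)$, gives
$$\delta\int(f-1)S\le\int f\log f+\log\mathbb E\,e^{\delta(S(U)-\mathbb ES(U))}.$$

Let $U'$ be an independent copy of $U$. We have $|S(U)-S(U')|\le|\log(U/U')|$. By Jensen's inequality and symmetry,
$$\mathbb E\,e^{\delta(S(U)-\mathbb ES(U))}\le\mathbb E\cosh\big(\delta(S(U)-S(U'))\big)\le\mathbb E\,(U/U')^\delta=\frac1{1-\delta^2}.$$

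The Bretagnolle–Huber inequality [4] states that two laws at total variation distance $\delta$ have Kullback–Leibler divergence at least $-\log(1-\delta^2)$. Hence $-\log(1-\delta^2)\le-\int\log f$, which proves (10).

(b) Let $X$ be uniform on $[0,1]$, let $s(x)=-x$, and fix $p\in(1/m,1)$. For small $\varepsilon$, set $a=mp/\varepsilon$ on $[0,\varepsilon]$ and $a=m(1-p)/(1-\varepsilon)$ elsewhere. The logger is ideal, and
$$\int(f-1)\log f=(p-\varepsilon)(\operatorname{logit}p-\operatorname{logit}\varepsilon),\qquad G=(p-\varepsilon)\,T_\varepsilon.$$
As $\varepsilon\to0$, the right side of (9) equals $mp\,(1-mp+o(1))\log(1/\varepsilon)$, which is eventually negative.

(c) Here $r_\infty=\log\lambda(U)+g(U)$, and $\lambda$ is convex and strictly decreasing. By (8) and the tangent bound (2), almost everywhere
$$\frac{d}{du}(\log\lambda+g)\ge|\lambda'(u)|\left(\frac u2-\frac1{\lambda(u)}\right).$$
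This is positive where $u\lambda(u)>2$, which includes all $u>2/a_{\min}$. ∎

A document at quantile $u$ has rank about $uK$ and attractiveness about $\lambda(u)/K$. Part (c) therefore says that the order flips once rank times attractiveness exceeds two, matching the condition in Proposition 1(b). By Theorem 5, fitted models reverse all but a vanishing fraction of these pairs as $K\to\infty$.

Negative covariance does not need an extreme distribution. Let $a$ be uniform on $[m(1-\varepsilon),m(1+\varepsilon)]$, with $0<\varepsilon<1$, and let the logger be ideal. Then
$$\operatorname{Cov}(\log a,a)=m\sum_{i\ge1}\frac{\varepsilon^{2i}}{4i^2-1}<\frac{m\varepsilon^2}2,\qquad\int_0^1\frac{H^2}u\,du=\frac{m^2\varepsilon^2}{12}.$$
So the covariance is negative whenever $m\ge6$.

### 5.4 Retraining on the model's own logs

In production, the learned tower often becomes the next logger. Call a tie-free score *self-consistent* if its own limit $r_\infty(X)$ is almost surely a nonincreasing function of $U$. Retraining then overturns none of its comparisons.

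**Theorem 9 (Fixed points).** *For cascade users, every self-consistent score is ideal. Consequently, if $a(X)$ is as in Theorem 8(c) and its ideal profile has $u\lambda(u)>2$ somewhere, then no tie-free score is self-consistent.*

*Proof.* Suppose that $e^{r_\infty(X)}=Q(U)$, with $Q$ nonincreasing and right-continuous. Then $a(X)=\lambda(U)$, where $\lambda=Qe^{-g}$ has bounded variation.

Let $\Lambda(u)=\int_0^u\lambda$ and $A(u)=\Lambda(u)-u\lambda(u)$. By (8), $A=ug'$ almost everywhere. As measures,
$$dA=-u\,d\lambda=-ue^{-g}\,dQ+\lambda A\,du,$$
so $d(Ae^{-\Lambda})=-ue^{-g-\Lambda}\,dQ\ge0$. Since $A(0+)=0$, it follows that $A\ge0$. Hence $g$ is nondecreasing and $\lambda=Qe^{-g}$ is nonincreasing, so the score is ideal.

Under the further conditions, Theorem 8(c) shows that an ideal score is not self-consistent. ∎

## 6 RQ3: Removing the Error

### 6.1 How far must documents be shuffled?

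Adjacent swaps suffice to identify a correctly specified model [6, 15]. With competing documents, Theorem 5 shows that they leave the limit $r_\infty$ unchanged. So does any $d$-local randomization with $d=o(\sqrt K)$.

The weights $1/\pi_{jk}$ of [15] do not rescue short swaps. For them, $W_j$ is proportional to the number of ranks reachable from $j$, so $\Gamma\le2d+1$. The limit is thus unchanged whenever $d=o(K^{1/3})$. It is unchanged for all $d=o(\sqrt K)$ if these numbers are within a constant factor of each other.

The next result shows that $\sqrt K$ is the right scale.

**Theorem 10 (Block shuffling).** *Under Assumption A, let $d\ge4\sqrt K$ divide $K$. Cut the sorted list into consecutive blocks of $d$ ranks, and shuffle the blocks' contents independently and uniformly. Then every fitted model satisfies*
$$\operatorname{dist}(\hat r,\gamma)\lesssim\big(\sqrt K/d\big)^{1/2}.$$

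*Proof.* *Step 1: the true relevance fits.* Realize the shuffle by giving each candidate an independent uniform key and sorting each block by key. Now replace one candidate and its key. Each block loses at most one document and gains at most one.

Apart from the replaced document, at most $K/d$ documents change block, and each moves fewer than $2d$ ranks. All others move at most one rank. Only $O(1)$ documents change between being above, at and below a given rank $k$. So $Z_k$ changes by $O(1/K)$, and the Efron–Stein inequality gives $\operatorname{Var}Z_k\lesssim1/K$.

Apply Lemma 3, conditioning on the whole list, with $r^*=\gamma$ and $\theta^*_k=\nu+F(v_k,\mathbb EZ_k)$. This gives $\mathbb E\phi(\hat\eta-\eta^*)\lesssim1/K$.

*Step 2: the overlap constant is $O(K^{3/2}/d)$.* Let $I$ be the block containing $J$. For bounded $f$, put $\bar f(I)=\mathbb E[f(X)\mid I]$ and $V=\mathbb E(f(X)-\bar f(I))^2$. The rank $k$ is independent of $X$ given $I$, so $V\le\mathbb E(f(X)-h(k))^2$ for all $h$.

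Let $(J',I')$ be an independent copy of $(J,I)$ given $X$, and let $c_i=P(I=i,I'=i+1)$. Then
$$\sum_ic_i\big(\bar f(i+1)-\bar f(i)\big)^2\le\mathbb E\big(\bar f(I)-\bar f(I')\big)^2\le4V.$$
Also $\operatorname{Var}\bar f(I)\le\big(\sum_i|\bar f(i+1)-\bar f(i)|\big)^2$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}f(X)=V+\operatorname{Var}\bar f(I)\le\Big(1+4\sum_i c_i^{-1}\Big)V.$$

To bound $c_i$, let $j=id$, $t_i=j/K$ and $q(u)=P(J>j\mid U=u)$. The function $q$ rises from zero to one. By Stirling's formula,
$$q'(u)=n\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j}\lesssim\sqrt{\frac K{t_i(1-t_i)}}.$$
The set where $1/4\le q\le3/4$ therefore has length $\gtrsim\sqrt{t_i(1-t_i)/K}$. For $u$ in this set, Chebyshev's inequality gives
$$P(I=i,I'=i+1\mid u)\ge P(J\le j<J'\mid u)-P(J'-J>d\mid u)\ge\frac3{16}-\frac n{2d^2}\ge\frac18.$$
Hence $\sum_ic_i^{-1}\lesssim\sqrt K\sum_i(t_i(1-t_i))^{-1/2}\lesssim K^{3/2}/d$.

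Lemma 4(b) now gives $\inf_c\mathbb E\phi(\hat r-\gamma-c)\lesssim\sqrt K/d$, and (6) finishes the proof. ∎

*Thus, local randomization must exceed the natural $\sqrt K$ fluctuation of a document's rank before it is guaranteed to help.*

### 6.2 Two neighbors suffice

The error can also be removed without changing what users see. Give the bias tower the features
$$N_k=\big(k,\ s(y_{k-1}),\ s(y_{k+1})\big),$$
with scores $+\infty$ and $-\infty$ beyond the two ends of the list. Using surrounding items as bias features is an existing idea [24]. We show that two scores already act as a balancing score, in the sense of Rosenbaum and Rubin [19], for the entire rest of the list.

**Theorem 11 (Exact recovery for every list length).** *Let $K\ge2$, and let the logger be deterministic and tie-free. Suppose that*
$$P(C_k=1\mid y)=R(y_k)\,e_k\big((y_i)_{i\ne k}\big),$$
*where $R$ and $e_1,\dots,e_K$ are arbitrary measurable functions with values in $[\epsilon,1]$ for some $\epsilon>0$. Train the multiplicative model $\exp(b(N_k)+r(x))$ with both towers unrestricted. Then the loss has a minimizer, and every minimizer satisfies $r(X)=\log R(X)+\mathrm{const}$ almost surely.*

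*Proof.* The sorted list has density $K!\,\mathbf 1\{s(y_1)>\dots>s(y_K)\}$ with respect to $P^K$. Given the other documents, $y_k$ therefore follows $P$ conditioned on $s(y_{k+1})<s(X)<s(y_{k-1})$. This law depends only on $N_k$, so $y_k$ is independent of the other documents given $N_k$. Hence
$$P(C=1\mid X,N_k)=R(X)\,\bar e(N_k),\qquad\bar e(N_k)=\mathbb E[e_k\mid N_k].$$

The model is thus correctly specified. By strict convexity, its minimizers are exactly the pairs with $r(X)-\log R(X)=\log\bar e(N_k)-b(N_k)$ almost surely.

Take $k=1$ and condition on the second document having quantile $t$. Then $r-\log R$ is almost surely constant on $\{U<t\}$, for almost every $t\in(0,1)$. Letting $t\uparrow1$ proves the claim. ∎

This covers cascade, dependent-click and dynamic Bayesian network users [5, 7, 13] with attractiveness and examination bounded away from zero. The learner does not need to know which of them produced the clicks. The benefit comes from the two extra features, because Proposition 1 and Theorem 5 apply equally to the multiplicative model with rank as its only bias feature.

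## 7 Discussion

### 7.1 Practical implications

Under a deterministic ranker, the same features reach different ranks because they face different rivals. Identification through feature overlap therefore relies on rivals having no effect on a document's clicks beyond its rank.

Our results qualify two safeguards recommended in [15]. Giving the model every feature of the logger does not prevent this error. Monitoring residuals by feature and rank can understate it, because on long lists those residuals are $O(1/K)$ while the relevance error stays constant. A failure of Theorem 11's model to agree with the rank-only model is a more direct warning. Building that model requires only storing the logging scores.

### 7.2 Limitations

Apart from Proposition 1 and Theorem 11, our results concern long lists with weak pairwise influence. The constants are not optimized and we report no experiments, so the accuracy of the limit at $K=10$ is unknown. All results concern the population loss. In particular, conditioning on neighbors leaves less variation to learn from, and we do not bound the extra data that Theorem 11 needs.

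We do not cover query-dependent candidate distributions, tied scores, or hidden noise in the logging score. We also do not cover the policy in [15] that mixes sorted lists with full shuffles. The simulated users in that paper have no competition, so our mechanism is additional to the omitted-variable effect found there.

Finally, the monotone law of Theorem 7 concerns covariance. Rank-based metrics need not be monotone in logger quality, and our quantitative statement about pairwise order is Theorem 8(c).

## 8 Conclusion

We asked what a two-tower model learns when documents compete for clicks. For i.i.d. candidates and tie-free loggers on long lists, it learns the true relevance plus an explicit function of the logging score. For cascade users, the resulting loss in covariance is a weighted integral of the logger's squared gain. A perfect logger can make the learned score negatively correlated with attractiveness exactly when lists hold more than one attractive document on average.

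Short swaps leave this error intact, while shuffling blocks much longer than $\sqrt K$ removes it. For multiplicative users and models, so does telling the bias tower the scores of a document's two neighbors.
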